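# Beyond a Half-Approximation for Dynamic Assortment Optimization with Reusable Products under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

We study the dynamic assortment problem of Rusmevichientong, Sumida and Topaloglu (2020). A firm rents out limited inventories over a finite horizon, customers of observable types arrive independently with known probabilities, and rented units come back after random usage durations. Those authors obtain 50% of the optimal total expected revenue. We give a randomized polynomial-time policy that obtains at least 57.12% when each customer type chooses according to a multinomial logit model and the assortments are unconstrained. The guarantee holds for all inventories, including single units, and for all usage duration distributions. Fees, arrival probabilities and preference weights may depend on both time and type. The guarantee extends to discrete price menus when prices do not affect usage durations. If the firm may offer at most one product to each customer, with arbitrary acceptance probabilities, then we obtain 16/27, or more than 59.2%. The policy temporarily withholds some units so that the availabilities of any two units remain exactly independent. We do not improve the guarantee for general choice models.

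**Key words:** dynamic assortment optimization, reusable products, pairwise independence

## 1. Introduction

A rental firm that hands a unit to one customer gives up the chance to offer it to others for an uncertain length of time. The best assortment therefore depends on which units are out and how long they have been out, and the resulting dynamic program is too large to solve. Rusmevichientong et al. (2020, Theorem 3.2) show that a greedy policy based on linear value function approximations earns half of the optimal total expected revenue under any substitutable choice model. Later work strengthens this guarantee when every product has several units. To our knowledge, one half has remained the best guarantee that holds for all inventories, even under the multinomial logit model.

Improving it requires a new policy and a new upper bound. Appendix A shows that the greedy and rollout policies of that paper can lose half of the revenue under the multinomial logit model. The usual fluid linear program can be nearly twice the optimal revenue with just one unit, as in the classical prophet inequality.

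**Main Contributions:** We obtain 57.12% of the optimal total expected revenue under the unconstrained multinomial logit model, and 16/27 when at most one product can be offered (Theorem 3.2). The second case includes edge-weighted Bayesian matching with reusable resources. Both results allow heterogeneous customer types with their own usage duration distributions.

To earn more than half, we need to prevent substitutable units from being unavailable together too often. Negative correlation does not survive reuse, because a unit that is busy now may be the one that is free later. Mutual independence can be maintained by withholding unsold units, but it is costly. If many units leave inventory independently, with small probabilities that add up to one, then no unit leaves with probability about $1/e$, and no sale can take place.

Our policy maintains only *pairwise* independence. We show that this is possible whenever each set of potential rentals with total removal probability $z$ has total sale probability at most $z-z^2/4$, capped at one for $z\ge2$ (Lemma 3.1). This bound is concave, so we can enforce it for each customer type separately. It is also quadratic, so pairwise independence is enough to evaluate what it costs.

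**Literature Review:** Baek and Ma (2022) extend the approach of Rusmevichientong et al. (2020) to networks. With $C_{\min}$ denoting the smallest inventory, Feng et al. (2024) obtain $\max\{1/2,\,1-O(\sqrt{\log C_{\min}/C_{\min}})\}$ against the fluid linear program. Aminian et al. (2026) obtain the Erlang loss constant under stationary Poisson arrivals and report an extension to non-stationary Poisson arrivals. These guarantees exceed ours for large inventories, and the Erlang constant does so from $C_{\min}=2$ on. They equal one half as soon as some product has a single unit. Gong et al. (2022), Goyal et al. (2025) and Bei et al. (2026) study adversarial arrivals with rewards that depend only on the resource.

For matching without reuse, Papadimitriou et al. (2021) obtain 0.51 of the optimal online policy. Braverman et al. (2022) improve this to $1-1/e$, and Braverman et al. (2025) to 0.678, which is stronger than 16/27 in that special case. The availability constraint in our linear program comes from this literature; see also Torrico and Toriello (2022). Papadimitriou et al. (2021) and Braun et al. (2024) also scale down a linear programming solution and control pairwise correlations. Sun et al. (2025) show that a related relaxation has a gap of one half for general XOS valuations.

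The closest work in technique concerns advance reservations. Hu and Wu (2025) adapt the discarding idea of Braverman et al. (2022) to keep virtual resource states mutually independent. Zhang et al. (2026) add multiple copies and couple the purchase with the discards through a mixture of priority rules. With one known request type per period, they obtain one half under the multinomial logit model, and $1-1/e$ if there is no outside option. We borrow the virtual states and the form of this coupling from these papers.

Finally, Ramachandra and Natarajan (2023) find the largest possible probability of a union of pairwise independent events. The rescaling and truncation steps in our Lemma 4.1 build on their construction. We need a version that covers all initial segments of an ordering at once and allows several mutually exclusive outcomes per unit.

**Organization:** Section 2 gives the model and the upper bound. Section 3 specifies the policy and proves its guarantee from two ingredients, which we develop in Sections 4 and 5. Section 6 treats pricing, and Section 7 concludes.

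## 2. Problem Formulation

We use the model of Rusmevichientong et al. (2020), including the customer types of their Section 5.1.

**Problem Data:** The products are indexed by $\mathcal N$, the customer types by $\mathcal M$, and the time periods by $\mathcal T=\{1,\dots,T\}$. Product $i$ has $C_i\ge1$ units, all initially on hand. Without loss of generality, $C_i\le T$. In period $t$, a customer of type $j$ arrives with probability $\lambda^{t,j}$, where $\sum_j\lambda^{t,j}\le1$. Arrivals are independent across periods. The firm sees the type and offers an assortment of products that are on hand.

A customer of type $j$ who rents product $i$ in period $t$ keeps it during periods $t,\dots,t+\mathsf{Duration}_i^j-1$. Durations take values in $\{1,2,\dots\}\cup\{\infty\}$, are independent across rentals, and are observed only upon return. Let $\bar F_i^j(\ell)=\Pr\{\mathsf{Duration}_i^j>\ell\}$. The customer pays an upfront fee $r_i^{t,j}\ge0$ and a fee $\pi_i^{\tau,j}\ge 0$ in each period $\tau$ of use. Her expected payment is

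$$R_i^{t,j}=r_i^{t,j}+\sum_{\tau=t}^T\pi_i^{\tau,j}\,\bar F_i^j(\tau-t).$$

We write $\mathsf{OPT}$ for the largest total expected revenue of any policy. All data are rational, and the values $\bar F_i^j(\ell)$ for $\ell\le T$ are part of the input.

**Choice Models:** The following parameters may depend on $(t,j)$. Let $h_i$ be the probability that the customer chooses product $i$ when it is offered alone. Products with $h_i=0$ are never offered to her and are omitted from the corresponding formulas.

- *Multinomial logit.* Any assortment $S$ may be offered, and $i\in S$ is chosen with probability $v_i/(1+\sum_{k\in S}v_k)$. Thus $h_i=v_i/(1+v_i)$. We set
$$\mathcal P=\Big\{y\ge0:\ \textstyle\sum_k y_k+y_i/v_i\le1\ \ \forall i\Big\}.$$
- *Single offers.* At most one product may be offered, and $h_i\in[0,1]$ is arbitrary. We set
$$\mathcal P=\Big\{y\ge0:\ \textstyle\sum_i y_i/h_i\le1\Big\}.$$

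In both cases, $\mathcal P$ contains the vector of choice probabilities of every feasible assortment. Conversely, each $y\in\mathcal P$ is the vector of choice probabilities of a random assortment that contains only products with $y_i>0$. For single offers, we offer $i$ with probability $y_i/h_i$.

For the multinomial logit model, the converse is also standard (Topaloglu 2013, Gallego et al. 2015). Let $y_0=1-\sum_k y_k>0$, let $U$ be uniform on $[0,1)$, and put $S(U)=\{i:U<y_i/(v_iy_0)\}$. Offer $S$ with probability

$$y_0\Big(1+\sum_{k\in S}v_k\Big)\Pr\{S(U)=S\}.\tag{1}$$

These probabilities add up to $y_0+\sum_k y_k=1$, and product $i$ is chosen with probability $y_0v_i\Pr\{i\in S(U)\}=y_i$.

**Upper Bound on the Optimal Revenue:** Consider the linear program

$$\begin{aligned}
Z^*=\max\quad&\sum_{t,j,i}\lambda^{t,j}R_i^{t,j}x_i^{t,j}\\
\text{s.t.}\quad&C_i(1-a_i^t)=\sum_{\tau<t}\sum_j\lambda^{\tau,j}x_i^{\tau,j}\bar F_i^j(t-\tau)&&\forall i,t,\\
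&x_i^{t,j}\le h_i^{t,j}C_i\,a_i^t&&\forall i,t,j,\\
&x^{t,j}\in\mathcal P^{t,j},\quad a_i^t\ge0&&\forall i,t,j.
\end{aligned}\tag{2}$$

**Lemma 2.1 (Upper Bound)** *We have $\mathsf{OPT}\le Z^*$.*

*Proof:* Fix a policy. Let $x_i^{t,j}$ be the probability that product $i$ is rented in period $t$, given that type $j$ arrives. Let $C_ia_i^t$ be the expected number of units on hand at the start of that period. The objective is then the revenue of the policy, and the first constraint counts the units in use. We have $x^{t,j}\in\mathcal P^{t,j}$ by convexity.

The type in period $t$ is independent of the inventory at the start of that period, and no assortment sells product $i$ with probability above $h_i^{t,j}$. Hence $x_i^{t,j}$ is at most $h_i^{t,j}$ times the probability that some unit is on hand. That probability is at most $C_ia_i^t$, which gives the second constraint. ∎

## 3. A Policy with Pairwise Independent Availabilities

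The policy treats each unit as *idle*, *rented* or *withheld*. A withheld unit is on hand, but the policy behaves as though it had been rented. All units start idle.

### 3.1 Specification of the Policy

Let $(x,a)$ be an optimal solution to (2). Fix $\delta\in(0,1)$ and set

$$\beta=1-\delta^2,\qquad b_i^t=\delta^2+\beta a_i^t,\qquad p_i^{t,j}=\frac{\beta\,x_i^{t,j}}{C_i\,b_i^t}.\tag{3}$$

We will see that $b_i^t$ is the probability that a given unit of product $i$ is idle in period $t$. Since $a_i^t\le1$, we have $\delta^2\le b_i^t\le1$. The second constraint in (2) gives

$$p_i^{t,j}\le h_i^{t,j}\,(1-\delta^2/b_i^t)\le\beta.\tag{4}$$

**Offer Rules:** Fix $(t,j)$ and drop these superscripts. Let $N_i$ be the number of idle units of product $i$, and let $L=\sum_i p_iN_i$. An *offer rule with efficiency $\gamma$* maps the vector $(N_i)$ to numbers $\theta_i\ge0$ such that:

- **(R1)** The vector $(p_iN_i\theta_i:i\in\mathcal N)$ belongs to $\mathcal P$.
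- **(R2)** We have $\theta_i\le(1-L/4)^+$ for all $i$.
- **(R3)** Suppose that the events that the units are idle are pairwise independent, with probability $b_i$ for each unit of product $i$. Then $\mathbb E\{\theta_i\mid u\text{ is idle}\}\ge\gamma$ for each unit $u$ of each product $i$ with $x_i>0$.

We construct such rules in Section 5.

**Coupling:** Let $E$ be a finite set partitioned into groups $E_u$. For $q\in\mathbb R_+^E$, write $q(B)=\sum_{e\in B}q_e$, and assume that $q(E_u)\le1$ for all $u$. A random set $H\subseteq E$ is *$q$-valid* if it contains at most one element of each group and

$$\Pr\{e\in H\}=q_e,\qquad \Pr\{e\in H,\ f\in H\}=q_eq_f\quad\text{for $e,f$ in different groups.}$$

Equivalently, each group selects one element or nothing with the prescribed probabilities, and the selections of any two groups are independent. Define the concave function

$$\psi(z)=z-z^2/4\quad\text{for }0\le z\le2,\qquad\psi(z)=1\quad\text{for }z\ge2.$$

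**Lemma 3.1 (Pairwise Independent Coupling)** *Let $y\in\mathbb R_+^E$ satisfy $y(B)\le\psi(q(B))$ for all $B\subseteq E$. There is a random pair $(H,W)$ such that $H$ is $q$-valid, $W\in H\cup\{\mathsf{none}\}$, and $\Pr\{W=e\}=y_e$ for all $e\in E$. For rational $q$ and $y$, we can sample $H$ given $W$ in polynomial time.*

The proof is in Section 4. In period $t$, the policy takes the following steps.

- **Prepare:** Compute $\theta^{t,j}$ for every type $j$. Let $E$ consist of the pairs $(u,j)$ with $u$ an idle unit and $j\in\mathcal M$, grouped by unit. For a unit $u$ of product $i$, put
$$q_{(u,j)}=\lambda^{t,j}p_i^{t,j},\qquad y_{(u,j)}=q_{(u,j)}\,\theta_i^{t,j}.$$
- **Offer:** If type $j$ arrives, offer a random assortment with choice probabilities $(p_i^{t,j}N_i\theta_i^{t,j}:i\in\mathcal N)$. If she chooses product $i$, rent her a uniformly chosen idle unit $u$ of that product and set $W=(u,j)$. If nothing is rented, set $W=\mathsf{none}$.
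- **Withhold:** Sample $H$ given $W$ as in Lemma 3.1. For each $(u,j)\in H$ other than $W$, withhold unit $u$ for an independently simulated duration distributed as $\mathsf{Duration}_i^j$, where $i$ is the product of $u$.

A unit becomes idle again when its real or simulated duration ends.

These steps are well defined. By (R1), the random assortment exists and contains only products with an idle unit. Given the past, $W$ equals $(u,j)$ with probability $y_{(u,j)}$. By (4), each group has mass at most one. It remains to check the hypothesis of Lemma 3.1. For $B\subseteq E$, let $z_j$ be the sum of $p_i^{t,j}$ over the units $u$ with $(u,j)\in B$. Since $z_j$ is at most the value of $L$ for type $j$, property (R2) and concavity give

$$y(B)\le\sum_j\lambda^{t,j}z_j(1-z_j/4)^+\le\sum_j\lambda^{t,j}\psi(z_j)\le\psi\Big(\sum_j\lambda^{t,j}z_j\Big)=\psi(q(B)).$$

### 3.2 Performance Guarantee

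**Theorem 3.2 (Performance of the Policy)** *For arbitrary inventories and usage duration distributions, the policy with the offer rules of Section 5 runs in polynomial time. Its total expected revenue is at least*

*(a) $0.5712\,Z^*\ge0.5712\,\mathsf{OPT}$ under the multinomial logit model with unconstrained assortments;*

*(b) $\frac{16}{27}Z^*\ge\frac{16}{27}\mathsf{OPT}$ under single offers.*

The proof rests on the following invariant.

**Lemma 3.3 (Availability of the Units)** *At the start of period $t$, each unit of product $i$ is idle with probability $b_i^t$, and these events are pairwise independent across all units.*

*Proof:* For the analysis, draw each duration when it begins, while keeping real durations hidden from the policy. Let $\zeta_u^t$ be the period in which unit $u$ is released from its latest rental or withholding that began before period $t$. Set $\zeta_u^t=1$ if there has been none. Thus $u$ is idle in period $t$ exactly when $\zeta_u^t\le t$.

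Condition on everything drawn before period $t$. The policy draws $W$ with the marginal law in Lemma 3.1 and then draws $H$ given $W$, so $H$ is $q$-valid. Hence $(u,j)\in H$ with probability $\lambda^{t,j}p_i^{t,j}\mathbb 1_{\{\zeta_u^t\le t\}}$, and the selections of any two units are independent. Given $(H,W)$, the new durations are independent, and their laws depend only on the product and the selected type. In particular, they do not depend on which selection is real.

It follows that for $u\ne u'$, the variables $\zeta_u^{t+1}$ and $\zeta_{u'}^{t+1}$ are conditionally independent. The conditional law of the first depends only on $\zeta_u^t$, and that of the second only on $\zeta_{u'}^t$. By induction, $\zeta_u^t$ and $\zeta_{u'}^t$ are independent for every $t$.

Next, assume that the idle probabilities are as claimed before period $t$. A unit is not idle in period $t$ exactly when it was selected in some period $\tau<t$ with a duration exceeding $t-\tau$. These events are disjoint. By (3) and (2), their total probability is

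$$\sum_{\tau<t}\sum_j b_i^\tau\lambda^{\tau,j}p_i^{\tau,j}\bar F_i^j(t-\tau)=\beta(1-a_i^t)=1-b_i^t.\qquad∎$$

*Proof of Theorem 3.2:* Suppose that the offer rules have efficiency $\gamma$. By Lemma 3.3 and (R3), a given unit of product $i$ is rented to type $j$ in period $t$ with probability at least

$$b_i^t\,\lambda^{t,j}p_i^{t,j}\,\gamma=\beta\gamma\,\lambda^{t,j}x_i^{t,j}/C_i.$$

Such a rental earns $R_i^{t,j}$ in expectation. Summing over units, types and periods gives a revenue of at least $\beta\gamma Z^*$.

Under the multinomial logit model, Proposition 5.2 gives $\beta\gamma=0.84\times0.68=0.5712$. Under single offers, Proposition 5.1 gives $\beta\gamma=\frac89\times\frac23=\frac{16}{27}$. Lemma 2.1 compares $Z^*$ with $\mathsf{OPT}$. Problem (2) has polynomial size, the offer rules are explicit rational formulas, and the coupling takes polynomial time by Lemma 3.1. ∎

## 4. Constructing the Coupling

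We first fix an ordering of $E$ and construct a valid set that is likely to contain an early element. We then mix over orderings.

### 4.1 Covering All Prefixes of an Ordering

**Lemma 4.1 (Prefix Coverage)** *For every ordering of $E$, there is a $q$-valid set $H$ such that $\Pr\{H\cap B\ne\varnothing\}\ge\psi(q(B))$ for every prefix $B$ of the ordering. Its law is a mixture of $O(|E|^2)$ laws under which the groups are mutually independent. For rational $q$, this mixture is computable in polynomial time.*

*Proof:* We use the following *top-up* operation. Suppose that $\tilde q\le q$ and that $\tilde H$ is $\tilde q$-valid. Independently for each group $E_u$ that $\tilde H$ misses, add at most one element, choosing $e\in E_u$ with probability

$$\frac{q_e-\tilde q_e}{1-\tilde q(E_u)}.$$

The new selection of each group depends only on its old selection and its own independent coin. The result is therefore $q$-valid, and it contains $\tilde H$.

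We use induction on the number of elements with positive mass. If $q=0$, take $H=\varnothing$. Otherwise, let $s=\max_u q(E_u)$ and consider three cases.

*Case 1: $s=1$.* Choose a group of mass one, and let $f$ be its last element with positive mass. Obtain $\tilde q$ by setting the mass of $f$ to zero. Apply the induction hypothesis to $\tilde q$ and top up. A prefix that omits $f$ has the same mass under $q$ and $\tilde q$, so its bound is inherited. A prefix that contains $f$ contains all of the mass of that group, so $H$ meets it with probability one.

*Case 2: $s<1$ and $q(E)\le1+s$.* The vector $q/s$ has the same support as $q$ and falls under Case 1. Let $H'$ be the resulting $(q/s)$-valid set. It is never empty, because one group has mass one. Define

$$H=\begin{cases}H'&\text{with probability }s^2,\\ \{e\}&\text{with probability }(1-s)\,q_e,\text{ for each }e\in E,\\ \varnothing&\text{otherwise.}\end{cases}$$

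This is a probability distribution because $s^2+(1-s)q(E)\le1$. If $q(E)=1+s$, then equality holds and $H$ is never empty.

An element $e$ belongs to $H$ with probability $s^2(q_e/s)+(1-s)q_e=q_e$. Two elements $e,f$ from different groups both belong to $H$ with probability $s^2(q_e/s)(q_f/s)=q_eq_f$. Thus $H$ is $q$-valid. A prefix of mass $z$, where necessarily $z<2$, is met with probability at least

$$s^2\psi(z/s)+(1-s)z\ \ge\ s^2\Big(\frac zs-\frac{z^2}{4s^2}\Big)+(1-s)z\ =\ z-\frac{z^2}4\ =\ \psi(z).$$

*Case 3: $s<1$ and $q(E)>1+s$.* Lower the masses continuously to zero, one element at a time, starting from the end of the ordering. The quantity $\tilde q(E)-\max_u\tilde q(E_u)$ moves continuously from above one to zero. Stop when it first equals one. Case 2 applies to $\tilde q$ and gives a set that is never empty. Top it up. Each prefix either has unchanged mass, in which case its bound is inherited, or contains the support of $\tilde q$, in which case it is met with probability one.

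The support shrinks at least once in every three steps. Each use of Case 2 adds at most $|E|+1$ deterministic sets to the mixture. Topping up preserves mutual independence within each component, so there are $O(|E|^2)$ components.

For the encoding length, write $q$ as an integer vector divided by a positive integer. Cases 1 and 3 replace the numerators by smaller integers, and Case 2 replaces the denominator by a smaller integer. All the probabilities therefore have polynomial encoding length. ∎

### 4.2 Matching the Sale Probabilities

*Proof of Lemma 3.1:* For an ordering $\omega$, let $H^\omega$ be the set in Lemma 4.1. Let $g_e^\omega$ be the probability that $e$ is the first element of $H^\omega$ under $\omega$. We can compute $g^\omega$ in polynomial time from the mixture representation.

Take any $c\in\mathbb R_+^E$, and let $\omega$ sort its entries as $c_1\ge\dots\ge c_{|E|}$. Put $c_{|E|+1}=0$, and let $B_k$ be the prefix of length $k$. Then

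$$c\cdot g^\omega=\sum_k(c_k-c_{k+1})\Pr\{H^\omega\cap B_k\ne\varnothing\}\ge\sum_k(c_k-c_{k+1})\,y(B_k)=c\cdot y.$$

Therefore, the system

$$c\ge0,\qquad c\cdot(y-g^\omega)\ge1\quad\forall\omega\tag{8}$$

is infeasible, and sorting finds a violated inequality for any given $c\geq 0$.

We now use a standard property of the ellipsoid method (Grötschel et al. 1988, Chapter 6; see also Carr and Vempala 2002). Given an empty rational polyhedron with a polynomial-time separation oracle whose inequalities have polynomial encoding length, the method finds an infeasible subsystem in polynomial time. Let $\Omega$ be the polynomially many orderings in such a subsystem of (8). By Farkas' lemma, some probability vector $\mu$ on $\Omega$ satisfies

$$g:=\sum_{\omega\in\Omega}\mu_\omega\, g^\omega\ge y,$$

and we can find it by linear programming.

Draw $\omega$ according to $\mu$ and set $H=H^\omega$. A mixture of $q$-valid sets is $q$-valid. If the first element of $H$ under $\omega$ is $e$, set $W=e$ with probability $y_e/g_e$. In all other cases, set $W=\mathsf{none}$. Then $\Pr\{W=e\}=y_e$.

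To sample $H$ given $W$, first sample the ordering, the mixture component and the first element (or the absence of one) from their explicit conditional law. Given these, the groups remain independent, because specifying the first element restricts each group separately. We can thus sample the groups one at a time. ∎

## 5. Constructing the Offer Rules

Fix a period and a type, and consider only products with $x_i>0$; for the others, set $\theta_i=0$. Assume the hypothesis of (R3). For a unit $u$ of product $i$, write $\mathbb E_u$ for expectation given that $u$ is idle. Pairwise independence gives

$$\mathbb E_u\{N_k\}=C_kb_k\quad(k\ne i),\qquad\mathbb E_u\{N_i\}=C_ib_i+(1-b_i).\tag{9}$$

These are the only facts about the joint distribution that we use. Let $\nu=(1-\delta)^2$. By (3), (4) and the inequality $b_i+\delta^2/b_i\ge2\delta$, we have

$$C_ib_ip_i=\beta x_i,\qquad \frac{p_i}{h_i}(1-b_i)\le\Big(1-\frac{\delta^2}{b_i}\Big)(1-b_i)\le\nu.\tag{10}$$

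### 5.1 Single Offers

**Proposition 5.1 (Single Offer Rule)** *Under single offers with $\delta=1/3$, there is an offer rule with efficiency $2/3$.*

*Proof:* Let $Q=\sum_k p_kN_k/h_k$ and $\theta_i=(1-Q/4)^+$. Property (R1) holds because $Q(1-Q/4)^+\le1$, and (R2) holds because $Q\ge L$. By (9) and (10),

$$\mathbb E_u\{Q\}\le\beta\sum_k\frac{x_k}{h_k}+\nu\le\frac89+\frac49=\frac43.$$

Hence $\mathbb E_u\{\theta_i\}\ge1-\frac13=\frac23$. ∎

### 5.2 Multinomial Logit Model

Under this model, selling product $i$ with probability $y_i$ requires a no-purchase probability of at least $y_i/v_i$. We therefore damp all sales a little more than (R2) requires, and then reduce the sales of any product that still violates its constraint.

Take $\delta=2/5$, so that $\beta=0.84$ and $\nu=0.36$. Define

$$m=\beta\sum_k x_k,\qquad w=\frac{\beta-m}{\delta^2},\qquad d=\frac4{15-2w}.$$

If $x\ne0$, then $x\in\mathcal P$ implies $0<w\le21/4$. We have $d>1/4$. Also, $m+\nu=0.08\,(15-2w)$, so that

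$$d\,(m+\nu)=0.32.\tag{11}$$

Let $\sigma_i=p_i/v_i$ and $\bar\theta(L)=(1-dL)^+$. Note that $\bar\theta(L)L\le1/(4d)<1$. For $N_i=0$, set $\theta_i=0$. For $N_i\ge1$, set

$$\theta_i=\min\left\{\bar\theta(L),\ \frac{1-\bar\theta(L)\,(L-p_iN_i)}{(p_i+\sigma_i)N_i}\right\}.\tag{12}$$

**Proposition 5.2 (Multinomial Logit Rule)** *Under the unconstrained multinomial logit model with $\delta=2/5$, formula (12) is an offer rule with efficiency $0.68$.*

To bound the loss from the second term in (12), define

$$G(L,z)=\frac{[\bar\theta(L)(L+z)-1]^+}{z}\qquad\text{for }L\ge0,\ z>0.$$

The next lemma is proved in Appendix B. Its first part handles products with several units, and its second part handles products with one unit.

**Lemma 5.3 (Bounds on the Correction)** *Let $0<w\le21/4$, $d=4/(15-2w)$ and $L\ge0$.*

*(a) If $0<\alpha\le w/2$ and $0<\sigma\le\alpha/(1+\alpha)$, then for all $z\ge\sigma$,*
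$$G(L,z)\le\frac{9d}{4(w-\alpha)}\,(z-\sigma).$$

*(b) If $\bar\sigma=w/(1+w)$ and $0<\eta\le1$, then $G(L,\eta\bar\sigma)\le\frac37\,d\,\eta L$.*

*Proof of Proposition 5.2:* Property (R2) follows from $d>1/4$. For (R1), let $y_k=p_kN_k\theta_k$. If $N_i\ge1$, then (12) gives

$$\sum_k y_k+\frac{y_i}{v_i}\le\bar\theta(L)(L-p_iN_i)+(p_i+\sigma_i)N_i\theta_i\le1.$$

If $N_i=0$, then the left side is at most $\bar\theta(L)L<1$.

For (R3), fix a unit $u$ of product $i$ and drop the subscript $i$. Since $p+\sigma=p/h=\sigma/(1-h)$, formula (12) reads

$$\theta=\bar\theta(L)-(1-h)\,G(L,\sigma N).\tag{13}$$

By (9) and (10),

$$\mathbb E_u\{L\}=m+p(1-b)\le m+h\nu.\tag{14}$$

We claim that $\mathbb E_u\{G(L,\sigma N)\}\le d\nu$. Given this claim, (11), (13) and (14) yield

$$\mathbb E_u\{\theta\}\ge1-d(m+h\nu)-(1-h)d\nu=1-d(m+\nu)=0.68.$$

To prove the claim, let $\alpha=b\sigma/\delta^2$. The constraint for product $i$ in $\mathcal P$ gives $Cb\sigma=\beta x_i/v_i\le\beta-m$. Also, (4) gives $p+\sigma\le1-\delta^2/b$, which implies $b\ge\delta^2(1+\alpha)$. Therefore,

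$$C\alpha\le w,\qquad\sigma\le\frac{\alpha}{1+\alpha}.\tag{15}$$

*Suppose that $C\ge2$.* Then $\alpha\le w/2$. When $u$ is idle, we have $\sigma N\ge\sigma$. Moreover, (9) and (15) give

$$\mathbb E_u\{\sigma N-\sigma\}=(C-1)b\sigma\le\delta^2(w-\alpha).$$

Lemma 5.3(a) now gives $\mathbb E_u\{G(L,\sigma N)\}\le\frac94d\delta^2=d\nu$.

*Suppose that $C=1$.* Then $N=1$ when $u$ is idle. By (15), $\sigma=\eta\bar\sigma$ for some $\eta\in(0,1]$. Since $\delta^2/b=\sigma/\alpha\ge\sigma/w$, we have

$$p\le1-\sigma-\delta^2/b\le1-\sigma(1+1/w)=1-\eta.$$

Using $m\le\beta$ and $1-b\le\beta$ in (14), we get $\mathbb E_u\{L\}\le\beta(2-\eta)$. Lemma 5.3(b) now gives

$$\mathbb E_u\{G(L,\sigma)\}\le\tfrac37d\beta\,\eta(2-\eta)\le\tfrac37d\beta=d\nu.\qquad∎$$

## 6. Extension to Discrete Prices

Suppose that product $i$ can be offered at one of finitely many price levels $k$. Each level has its own fees and its own preference weight $v_{ik}$, both of which may depend on time and type. An assortment contains at most one level of each product and is otherwise unconstrained. Usage durations do not depend on the level.

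**Corollary 6.1 (Discrete Prices)** *Under this multinomial logit pricing model, a randomized polynomial-time policy obtains at least $57.12\%$ of the optimal total expected revenue.*

*Proof:* Use variables $x_{ik}\ge0$ in (2), each with its own expected payment, and write $x_i=\sum_k x_{ik}$. With $h_{ik}=v_{ik}/(1+v_{ik})$, replace the constraint $x\in\mathcal P$ and the second constraint of (2) by

$$\sum_\ell x_\ell+\sum_k\frac{x_{ik}}{v_{ik}}\le1,\qquad\sum_k\frac{x_{ik}}{h_{ik}}\le C_ia_i\qquad\forall i.$$

Since at most one level of product $i$ is offered, the proof of Lemma 2.1 shows that this program is again an upper bound.

Take an optimal solution. For each period and type, and each $i$ with $x_i>0$, define $v_i$ by $x_i/v_i=\sum_k x_{ik}/v_{ik}$. Then $x_i/h_i=\sum_k x_{ik}/h_{ik}$, so $(x,a)$ satisfies (2) with these weights. Run the policy of Theorem 3.2(a), splitting each target choice probability $y_i$ as $y_{ik}=y_ix_{ik}/x_i$.

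We have $\sum_k y_{ik}/(v_{ik}y_0)=y_i/(v_iy_0)\le1$. Thus we can assign to the levels of product $i$ disjoint subintervals of $[0,1)$ with lengths $y_{ik}/(v_{ik}y_0)$. Let $S(U)$ contain the levels whose intervals contain $U$. Formula (1) then gives a feasible random assortment with choice probabilities $y_{ik}$. Lemma 3.3 is unaffected, and each level is rented with at least $0.5712$ times its probability in the linear program. ∎

## 7. Conclusions

We raised the guarantee for dynamic assortment optimization with reusable products from 50% to 57.12% under the unconstrained multinomial logit model, and to 16/27 under single offers. We do not claim that either constant is best possible. Our results are theoretical, and we have not tested the policy numerically.

Sections 3 and 4 use the choice model only through problem (2) and the offer rule. For another substitutable choice model whose achievable choice vectors form a tractable polytope, any efficiently computable offer rule with $\beta\gamma>1/2$ would also improve on one half. Finding such rules for the Markov chain model or under cardinality constraints is a natural next step.

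## Appendix A: The Greedy Policy Can Lose Half under the Multinomial Logit Model

Take two products with one unit each, infinite durations, no per-period fees and a small $\epsilon>0$. Every nonzero preference weight is $(1-\epsilon)/\epsilon$, so a product offered alone is chosen with probability $1-\epsilon$. There are three periods.

1. The first customer considers only product 1, at fee $1$.
2. The second customer considers only product 2, at fee $\epsilon$.
3. The third customer arrives with probability $\epsilon$ and considers both products, at fees $1/\epsilon$ and $(1-2\epsilon)/\epsilon$.

The unique revenue-maximizing assortment for the third customer is $\{1\}$. The recursion of Rusmevichientong et al. (2020) therefore values the two units in period 3 at $1-\epsilon$ and $0$. Both earlier customers then have a positive adjusted fee, and the greedy policy serves them. Some unit survives to period 3 with probability at most $2\epsilon$, so the revenue is at most $1+3\epsilon$. With single units and infinite durations, the value functions of their static policy coincide with the linear approximations, so their rollout policy makes the same decisions.

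In contrast, offering product 1 in period 1 and saving product 2 for period 3 earns $(1-\epsilon)+(1-\epsilon)(1-2\epsilon)\ge2-4\epsilon$. The ratio tends to one half as $\epsilon\to0$.

## Appendix B: Proof of Lemma 5.3

**Part (a).** Let $\kappa=9d/(4(w-\alpha))$ and $c=1-1/(4d)=(1+2w)/16>0$. The arithmetic-geometric mean inequality gives $\bar\theta(L)(L+z)\le(1+dz)^2/(4d)$. Hence

$$\bar\theta(L)(L+z)-1\le dz^2/4+z/2-c.$$

It suffices to show that the right side is at most $\kappa z(z-\sigma)$, that is,

$$(\kappa-d/4)z^2-(1/2+\kappa\sigma)z+c\ge0.$$

Since $c>0$, it is enough for the discriminant to be nonpositive. Using $cd=d-1/4$, this condition becomes

$$\sigma+\frac d\kappa+\kappa\sigma^2\le4c=\frac{1+2w}4.\tag{16}$$

The inequality $(2\alpha-1)^2\ge0$ gives $\sigma\le\alpha/(1+\alpha)\le(1+4\alpha)/9$. As $d/\kappa=4(w-\alpha)/9$, we get $\sigma+d/\kappa\le(1+4w)/9$. Thus (16) follows if $\kappa\sigma^2\le(5+2w)/36$.

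From $\alpha\le w/2$, we have $\kappa\le18/(w(15-2w))$ and $\sigma\le w/(2+w)$. It is therefore enough to prove that

$$\big[100-(2w-5)^2\big]\cdot\frac{(2+w)^2}{w}\ge648,$$

where the first factor equals $(5+2w)(15-2w)$. For $w\in[1/2,9/2]$, the two factors are at least $84$ and $8$, and their product is at least $672$. For the other $w\in(0,21/4]$, they are at least $69.75$ and $9.38$, and their product exceeds $654$.

**Part (b).** Write $\bar\theta=\bar\theta(L)$ and $f=1-\bar\theta L>0$, so that $G(L,z)=[\bar\theta-f/z]^+$. Apply part (a) with $\alpha=w/2$ and $z=\sigma=\bar\sigma/2$, which is allowed because $\bar\sigma/2\le w/(2+w)$. We obtain $G(L,\bar\sigma/2)=0$, that is, $\bar\theta\le2f/\bar\sigma$. Consequently,

$$\eta\Big(\bar\theta-\frac f{\bar\sigma}\Big)-\Big(\bar\theta-\frac f{\eta\bar\sigma}\Big)=(1-\eta)\Big[\Big(1+\frac1\eta\Big)\frac f{\bar\sigma}-\bar\theta\Big]\ge0,$$

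and so $G(L,\eta\bar\sigma)\le\eta\,G(L,\bar\sigma)$.

It remains to prove that $G(L,\bar\sigma)\le3dL/7$. This is clear if $\bar\theta=0$. Otherwise, it is equivalent to

$$dL^2-\big(1-\tfrac{10}7d\bar\sigma\big)L+1-\bar\sigma\ge0,$$

which holds for all $L\ge0$ provided that $1-\frac{10}7d\bar\sigma\le2\sqrt{d(1-\bar\sigma)}$. Let

$$D=(15-2w)(1+w)=15+13w-2w^2\in(0,37).$$

Then $d\bar\sigma=4w/D$ and $d(1-\bar\sigma)=4/D$, so the last condition reads

$$D-4\sqrt D\le\tfrac{40}{7}w.\tag{17}$$

If $D\le16$, the left side is nonpositive. In the other two ranges, we bound $\sqrt D$ from below by a chord.

- For $16\le D\le25$, we have $\sqrt D\ge4+(D-16)/9$, so the left side of (17) is at most $5(D-16)/9$. This is at most $40w/7$ exactly when $2w^2-\frac{19}7w+1\ge0$. The discriminant is $\frac{361}{49}-8<0$.
- For $25\le D\le49$, we have $\sqrt D\ge5+(D-25)/12$, so the left side of (17) is at most $(2D-35)/3$. This is at most $40w/7$ exactly when $4w^2-\frac{62}7w+5\ge0$. The discriminant is $\frac{3844}{49}-80<0$.

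This proves (17). ∎
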